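# On the Limits of Multi-Agent Actor-Critic: Hardness and a Sharp Threshold for Linear Quadratic Games with Ergodic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor-critic solves the linear quadratic regulator at a linear rate. We ask whether any algorithm can offer a comparable guarantee once a second player is added. We prove that finding an approximate stationary linear Nash equilibrium of a two-player linear quadratic game is PPAD-hard. This holds even when the plant is arbitrarily stable, both players are fully actuated, the costs are well conditioned, and an equilibrium is guaranteed to exist. For players whose state costs nearly coincide and are at least $q|x|^2$, we locate the exact onset of hardness. If the norm of the plant matrix is bounded by a constant below $\sqrt q+\sqrt{1+q}$, the equilibrium is unique, and a model-free actor-critic algorithm finds an $\epsilon$-equilibrium from one trajectory of length $O(1/\epsilon)$. For every larger bound, the problem is PPAD-hard.

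## 1 Introduction

The linear quadratic regulator (LQR) is the standard test case for reinforcement learning with continuous states and actions. Building on Fazel et al. (2018), Yang, Chen, Hong and Wang (2019) proved that natural actor-critic converges globally and linearly on LQR with ergodic cost. The sample complexity has since been reduced to $\tilde O(1/\epsilon)$ (Zhou and Lu, 2023; Ju et al., 2022). Yang et al. closed by asking for model-free methods for linear quadratic (LQ) dynamic games.

These games look tractable. Actions are unconstrained, every best response is an LQR problem, and the finite-horizon game reduces to a sequence of linear systems. Yet no efficient general method is known for the stationary equilibria of general-sum games, even when the model is given. We show that the obstacle lies in the problem itself, and we determine where it first appears.

- **Hardness (Theorem 4.1).** Computing a stationary linear Nash equilibrium to inverse-polynomial accuracy is PPAD-hard for two players. This holds for arbitrarily stable plants. It also holds for arbitrarily small perturbations of a collection of identical, decoupled, symmetric scalar games.
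- **A sharp threshold (Theorem 4.2 and Corollary 4.3).** For players with nearly equal state costs, an actor-critic algorithm converges at a linear rate up to an explicit value of the norm of the plant. Beyond that value no polynomial-time learner succeeds, unless PPAD has randomized polynomial-time algorithms.

To our knowledge, these are the first hardness result and the first computational phase transition for stationary equilibria of unconstrained LQ games. They bear on two lines of work.

(i) General-sum LQ games and their coupled Riccati equations go back to Starr and Ho (1969); see Başar and Olsder (1999). Even scalar games can have several equilibria (Engwerda, 2005; Salizzoni et al., 2024). Policy optimization converges in zero-sum games (Zhang et al., 2019), but policy gradient can avoid the equilibria of general-sum games (Mazumdar et al., 2020). Positive results assume a finite horizon with enough noise (Hambly et al., 2023), an approximate potential (Plank and Zhang, 2026), or a stability condition that forces uniqueness (Chu et al., 2026). The counterexamples of Mazumdar et al. concern one algorithm, whereas our lower bound applies to all algorithms.

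(ii) Nash equilibria of finite games are PPAD-hard (Daskalakis et al., 2009; Chen et al., 2009), as are stationary equilibria of turn-based finite Markov games (Daskalakis et al., 2023; Jin et al., 2023). Those reductions build logic gates from the constraints of the probability simplex. An LQ game has no such constraints. Moreover, its gains are arbitrary dense matrices, so a reduction must exclude equilibria that ignore its intended wiring. We obtain the gates from the cubic term at a bifurcation and enforce the wiring by averaging over fast rotations. Normal forms and averaging are classical tools (Guckenheimer and Holmes, 1983), and the source problem of the reduction is due to Deligkas et al. (2022). The coincidence of a uniqueness threshold with a computational one parallels the hard-core model (Weitz, 2006; Sly, 2010).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The norm of a pair of matrices is the larger of the two norms. We set $\operatorname{sym}(Y)=(Y+Y^\top)/2$. A matrix is $O(r)$ if its operator norm is. Scalar functions act on symmetric matrices through their eigenvalues.

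## 2 Background

### 2.1 Linear Quadratic Games

Two players control a state $x_t\in\mathbb R^d$, with dynamics and costs

$$
x_{t+1}=Ax_t+u^1_t+u^2_t+\xi_t,\qquad c_i(x,u^1,u^2)=x^\top Q_ix+|u^i|^2. \tag{2.1}
$$

Here $Q_i\succ0$, and the $\xi_t\sim N(0,I)$ are independent. The input and control cost matrices are the identity, so our lower bounds also apply to the general model.

A pair $K=(K_1,K_2)$ defines the policies $u^i=-K_ix$. It is *stable* if $X_K=A-K_1-K_2$ has spectral radius less than one. The time-average cost of player $i$ is then $J_i(K)=\operatorname{tr}P_i^K$, where

$$
P_i^K=Q_i+K_i^\top K_i+X_K^\top P_i^KX_K. \tag{2.2}
$$

Let $\operatorname{gap}_i(K)$ be the supremum of the decrease in $J_i$ over changes of $K_i$ alone that keep the pair stable. A stable pair is an *$\epsilon$-equilibrium* if both gaps are at most $\epsilon$, and an *equilibrium* if both vanish. Against a linear opponent, each player faces an LQR problem, so nonlinear deviations gain nothing more.

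### 2.2 PPAD and Pure-Circuit

PPAD is the class of search problems that captures the computation of Brouwer fixed points (Papadimitriou, 1994). An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to two rules.

- **NOR** has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- **PURIFY** has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem 2.1** (Deligkas et al., 2022). *Finding a solution of Pure-Circuit is PPAD-complete.*

## 3 Actor-Critic Algorithm for LQ Games

### 3.1 Natural Gradients and the Coupled Riccati Map

Up to a constant factor, the natural policy gradient of player $i$ is $E_i=K_i-P_i^KX_K$. For a pair $P=(P_1,P_2)$ of symmetric matrices, we use the coordinates

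$$
M=I+P_1+P_2,\qquad D=P_1-P_2,
$$

and we put $U=I+Q_1+Q_2$ and $V=Q_1-Q_2$. If $M$ is invertible, the equations $K_i=P_iX_K$ have the unique solution $K_i=P_iM^{-1}A$, for which $X_K=M^{-1}A$. One Bellman update under these gains defines the coupled Riccati map

$$
\mathcal R(P)_i=Q_i+A^\top M^{-1}(P_i+P_i^2)M^{-1}A.
$$

**Proposition 3.1.** *For every stable $K$,*

$$
\big\|(I+P_i^K)^{-1/2}E_i\big\|_{\rm F}^2\le\operatorname{gap}_i(K)\le \frac{J_i(K)}{\lambda_{\min}(Q_i)}\|E_i\|^2. \tag{3.1}
$$

*The map $K\mapsto P^K$ is a bijection from equilibria to positive semidefinite fixed points of $\mathcal R$. In the coordinates $(M,D)$, the map $\mathcal R$ is*

$$
M^+=U+\tfrac12A^\top\big(I-M^{-2}+M^{-1}D^2M^{-1}\big)A, \tag{3.2}
$$

$$
D^+=V+A^\top\operatorname{sym}(DM^{-1})A. \tag{3.3}
$$

*Proof.* See §A.1. ∎

### 3.2 Off-Policy Actor-Critic Algorithm

Let $z=(x,u^1,u^2)$, and let $N_K$ be the block column $(I;-K_1;-K_2)$. Each player keeps a target matrix $P_i$. The conditional mean of $c_i(z_t)+x_{t+1}^\top P_ix_{t+1}$ given $z_t$ is $z_t^\top\Theta_iz_t+\operatorname{tr}P_i$, where the symmetric matrix $\Theta_i$ is defined by

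$$
z^\top\Theta_iz=c_i(z)+(Ax+u^1+u^2)^\top P_i(Ax+u^1+u^2).
$$

The block row of $\Theta_iN_K$ that belongs to $u^i$ is $[\Theta_iN_K]_i=P_iX_K-K_i$. This is the actor direction of Yang et al. (2019), with the target in place of $P_i^K$. Critics of the joint action and target parameters are borrowed from Lowe et al. (2017).

**Algorithm 1.** The input is a stable pair $K^0$, a stepsize $\gamma$, and integers $T,N$.

1. From $x_0=0$, play $u_t^i=-K_i^0x_t+\eta_t^i$ for $0\le t\le T$, with independent $\eta_t^i\sim N(0,I)$. Set $P_1=P_2=0$.
2. Repeat the following round $N$ times.
   - **Critic step.** For each $i$, fit $c_i(z_t)+x_{t+1}^\top P_ix_{t+1}$ by $z_t^\top\hat\Theta_iz_t$ plus a constant, using least squares over $1\le t\le T$.
   - **Actor step.** Starting from $K=0$, perform $N$ simultaneous updates $K_i\leftarrow K_i+\gamma[\hat\Theta_iN_K]_i$.
   - **Target step.** Set $P_i\leftarrow N_K^\top\hat\Theta_iN_K$.
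3. Output $K$.

The players see each other's actions and gains. Neither is given $A$ or the cost matrices.

## 4 Theoretical Results

Games are specified by rational matrices. We begin with the lower bound.

**Theorem 4.1** (Hardness). *For each of the following two families, there is a constant $C$ such that computing a $d^{-C}$-equilibrium is PPAD-hard. Every game in either family has an exact equilibrium.*

*(i) Stable plants. Fix any $a\in(0,1/2]$. The family consists of the games with*
$$\|A\|\le a,\qquad I\preceq Q_i\preceq CI.$$

*(ii) Nearly decoupled games. Fix any rational $a_0>1$, let $q_0=(a_0-1/a_0)^2/4$, and fix any $0<\delta\le\min\{1/4,q_0/2\}$. The family consists of the games with*
$$\|A-a_0I\|\le\delta,\qquad \|Q_i-q_0I\|\le\delta.$$

*Proof sketch.* We encode Pure-Circuit in one cubic equation for a symmetric matrix. We then perturb a game whose equilibrium is unique but degenerate, so that the cubic equation governs the perturbed equilibria. A global estimate shows that there are no other equilibria. See §5.1 for the proof. ∎

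A known game can be simulated to any finite precision in polynomial time. Hence no learner that uses polynomially many samples and polynomial time finds a $d^{-C}$-equilibrium with probability $2/3$, unless PPAD has randomized polynomial-time algorithms. The theorem also covers the noiseless formulation with $x_0\sim N(0,I)$, whose expected total cost is again $\operatorname{tr}P_i^K$.

In family (i), the players disagree about the state. In family (ii), they essentially agree, and each would like the other to pay for the control. For this second source of difficulty we find the exact boundary. Define

$$
\mathcal G(q,a,\delta)=\big\{\|A\|\le a,\ \ Q_i\succeq qI,\ \ \|Q_1-Q_2\|\le\delta\big\},\qquad a_*(q)=\sqrt q+\sqrt{1+q}.
$$

The dimension is arbitrary, $A$ need not be normal, and the matrices need not commute.

**Theorem 4.2** (Convergence of actor-critic). *Fix $q>0$ and $0<a<a_*(q)$. There are constants $\delta,C_1,C_2>0$, depending only on $(q,a)$, with the following properties.*

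*Every game in $\mathcal G(q,a,\delta)$ has exactly one equilibrium. Suppose $J_i(K^0)\le\Gamma$ for $i=1,2$, where $\Gamma\ge2$, and let $\epsilon,\omega\in(0,1/2)$. With*

$$
\gamma=\frac1{C_1\Gamma},\qquad N\ge(d\Gamma)^{C_2}\log\frac1\epsilon,\qquad T\ge\frac{(d\Gamma)^{C_2}}{\epsilon}\log^4\frac1\omega,
$$

*Algorithm 1 outputs an $\epsilon$-equilibrium with probability at least $1-\omega$.*

*Proof.* See §5.2. ∎

**Corollary 4.3** (Sharp threshold). *Fix $q>0$. If $a<a_*(q)$ and $\delta$ is a small enough constant, then $\epsilon$-equilibria in $\mathcal G(q,a,\delta)$ can be learned in time polynomial in $d$, $\Gamma$ and $1/\epsilon$. If $a>a_*(q)$, then for every $\delta>0$, computing them to inverse-polynomial accuracy is PPAD-hard, even on a subfamily in which equilibria exist.*

*Proof.* The first claim follows from Theorem 4.2. For the second, choose a rational $a_0\in(a_*(q),a)$. Since $a_*(q_0)=a_0$, we have $q_0>q$. Thus $\mathcal G(q,a,\delta)$ contains family (ii) with a small enough radius. ∎

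A stable initial pair does not help on the hard side. The pair $K_1=K_2=A/2$ is stable and has cost $O(d)$.

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 4.1

The first two steps reduce Pure-Circuit to a cubic matrix equation. The third bounds all approximate equilibria and proves existence. The last two realize the equation in the two families. Constants in $O(\cdot)$ depend on the family but never on the dimension.

**Step 1. From circuits to cubic networks.** A *cubic network* is a system

$$
z_j^3=b_j+\sum_{k\ne j}W_{jk}z_k,\qquad 1\le j\le n, \tag{5.1}
$$

with integers $|b_j|\le5$ and $-4\le W_{jk}\le6$.

**Lemma 5.1.** *Satisfying every equation of a cubic network to within $1/10$ is PPAD-hard.*

*Proof.* Give each node $v$ two variables, with equations $y_v^3=y_v'$ and $(y_v')^3=\ell_v$. For the output $v$ of a NOR gate with inputs $u,u'$, put
$$\ell_v=-4y_u-4y_{u'}-5.$$
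For the outputs $v,v'$ of a PURIFY gate with input $u$, put
$$\ell_v=6y_u-3,\qquad \ell_{v'}=6y_u+3.$$

In an approximate solution, $\bar y=\max_v|y_v|$ satisfies $(\bar y^3-0.1)^3\le8\bar y+5.1$. Hence $\bar y<3/2$. Moreover, $\ell_v\ge3$ implies $y_v'\ge1.4$ and then $y_v\ge1$. Likewise, $\ell_v\le-3$ implies $y_v\le-1$.

Assign $1$ to $v$ if $y_v\ge1$, assign $0$ if $y_v\le-1$, and assign $\bot$ otherwise. At a NOR gate, two inputs equal to $0$ give $\ell_v\ge3$. One input equal to $1$ gives $\ell_v\le-4+6-5=-3$. At a PURIFY gate, an input in $\{0,1\}$ is copied to both outputs. Finally, $y_u\ge0$ gives $\ell_{v'}\ge3$, and $y_u\le0$ gives $\ell_v\le-3$. All gates are therefore satisfied. ∎

**Step 2. From networks to one matrix equation.** For a square matrix $\Omega$ and a symmetric matrix $S$, let

$$
\mathcal L(Z)=\Omega^\top Z+Z\Omega-SZS.
$$

**Lemma 5.2.** *Given a cubic network, put $p=4n$. There are an integer $L=\operatorname{poly}(n)$ and $p\times p$ matrices $\Omega$, $S=S^\top$ and $V_0=V_0^\top$, of norm at most $L$ and computable to any precision in polynomial time, with the following property. Suppose $\beta\in[0,2]$ and a symmetric matrix $Z$ satisfies*

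$$
\big\|Z^3+\beta\operatorname{sym}(SZ^2)-V_0-\mathcal L(Z)\big\|\le1/L. \tag{5.2}
$$

*Then the half-traces of the first $n$ diagonal $2\times2$ blocks of $Z$ satisfy (5.1) to within $1/10$.*

*Proof.* Split $\mathbb R^{4n}$ into $n$ coordinate planes, with bases $(e_j,f_j)$, and a remaining space $\mathcal H=\mathbb R^n\oplus\mathbb R^n$. The planes will store the variables, and $\mathcal H$ will carry one-way signals between them. Let $h_j\in\mathcal H$ have the $j$-th unit vector in both components.

Put $\nu=1/(8n)$. Define $N_{jj}=0$ and $N_{kj}=\nu\sqrt{W_{jk}+4}$ for $k\neq j$. On $\mathcal H$, let

$$
H=\begin{pmatrix}-I/2&N\\0&-I/2\end{pmatrix}.
$$

Since $\|N\|\le1/2$, we have $H+H^\top\preceq-I/2$.

Define a skew-symmetric matrix $R$ by $Re_j=jf_j$, $Rf_j=-je_j$, and $R=0$ on $\mathcal H$. Let $V_0$ equal $b_jI$ on the $j$-th plane and $0$ on $\mathcal H$. For integers $r,\lambda\ge1$ to be chosen, let $\Omega_0$ equal $-\nu^{-2}I$ on the planes and $\nu^2r^4H$ on $\mathcal H$. Set

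$$
\Omega=\lambda R+\Omega_0,\qquad S=\sqrt8\sum_{j\ne k}e_je_k^\top+r\sum_j(e_jh_j^\top+h_je_j^\top).
$$

Take $L=\operatorname{poly}(n,r,\lambda)$ to bound $\lambda$ and the norms of these matrices.

*Averaging.* The parameter $\lambda$ enters $\mathcal L(Z)$ only through $\lambda(ZR-RZ)$, whose trace inner product with $Z$ is zero. Taking the inner product of the residual in (5.2) with $Z$ gives

$$
\|Z\|^4\le\operatorname{tr}Z^4\le\operatorname{poly}(n,r)\big(\|Z\|+\|Z\|^2+\|Z\|^3\big).
$$

Hence $\|Z\|\le\operatorname{poly}(n,r)$. Returning to (5.2), we get $\|ZR-RZ\|\le\operatorname{poly}(n,r)/\lambda$.

Let
$$\Pi(Y)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-tR}Ye^{tR}\,dt.$$
This is the orthogonal projection onto the matrices that commute with $R$. It does not increase the operator norm, it annihilates $ZR-RZ$, and it satisfies $\|Z-\Pi Z\|\le\pi\|ZR-RZ\|$.

The matrix $R^2$ takes distinct scalar values on the planes and on $\mathcal H$. So $\bar Z=\Pi Z$ is block diagonal. Being symmetric and commuting with $R$, it equals $z_jI$ on the $j$-th plane, where $z_j$ is the half-trace in the statement. Write its $\mathcal H$-block as $r^{-2}Y$.

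Apply $\Pi$ to the residual in (5.2), and then replace $Z$ by $\bar Z$. The diagonal blocks of $S$ vanish, so $\Pi(S\bar Z^2)=\Pi(S)\bar Z^2=0$. Up to errors of norm at most $\tau=\operatorname{poly}(n,r)/\lambda$, we obtain

$$
z_j^3=b_j-2\nu^{-2}z_j-4\sum_{k\ne j}z_k-\tfrac12h_j^\top Yh_j, \tag{5.3}
$$

$$
r^{-8}Y^3=\nu^2(H^\top Y+YH)-\sum_kz_kh_kh_k^\top. \tag{5.4}
$$

*Eliminating $Y$.* Suppose $\tau\le1/(2n)$. Take the inner product of (5.4) with $Y$, and use $\operatorname{tr}Y^4\ge0$ and $H+H^\top\preceq-I/2$. This gives

$$
\|Y\|_{\rm F}\le2\nu^{-2}(2|z|+1).
$$

Then (5.3) gives $\|z\|_\infty^3\le\operatorname{poly}(n)(1+\|z\|_\infty)$. Thus $|z|$ and $\|Y\|$ are at most $\operatorname{poly}(n)$, independently of $r$ and $\lambda$.

Since $\|e^{tH}\|\le e^{-t/4}$, solving the Lyapunov equation (5.4) yields

$$
Y=-\nu^{-2}\sum_kz_k\int_0^\infty e^{tH^\top}h_kh_k^\top e^{tH}\,dt,
$$

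up to an error of norm $\operatorname{poly}(n)(r^{-8}+\tau)$. Now
$$h_k^\top e^{tH}h_j=e^{-t/2}\big(2\cdot\mathbf 1\{j=k\}+tN_{kj}\big).$$
Its square integrates to $4$ if $k=j$, and to $2N_{kj}^2$ otherwise. Up to an error of the same order,

$$
-\tfrac12h_j^\top Yh_j=2\nu^{-2}z_j+\sum_{k\ne j}(W_{jk}+4)z_k.
$$

Substitution in (5.3) gives (5.1) with error $\operatorname{poly}(n)(r^{-8}+\tau)$. It remains to choose first $r$ and then $\lambda$ as sufficiently large polynomials in $n$. ∎

**Step 3. All approximate equilibria are bounded.**

**Lemma 5.3.** *Suppose $\|Q_i\|\le\bar q$. Suppose also that either $\|A\|\le1/2$, or $A=s(I+G)$ with $0<s\le a_0$ and $\|G\|\le1/4$. There are $\epsilon_0,C_0>0$, depending only on $\bar q$ and $a_0$, such that every $\epsilon$-equilibrium with $\epsilon\le\epsilon_0$ satisfies*

$$
\|P^K\|\le C_0,\qquad\|P^K-\mathcal R(P^K)\|\le C_0\sqrt\epsilon.
$$

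*Moreover, an exact equilibrium exists.*

*Proof.* Write $P=P^K$ and $X=X_K$. Since $I+P_i\preceq M$, inequality (3.1) gives $\|M^{-1/2}E_i\|\le\sqrt\epsilon$. Summing the identities $K_i=P_iX+E_i$ gives $A=MX+E_1+E_2$. Therefore

$$
X=M^{-1}A+O(\sqrt\epsilon),\qquad\|M^{1/2}X\|\le\|A\|+2\sqrt\epsilon. \tag{5.5}
$$

First let $\|A\|\le1/2$ and $\sqrt\epsilon\le1/20$. Then $\|P_i^{1/2}X\|\le0.6$, and so $\|K_i\|\le0.7(1+\|P_i\|)^{1/2}$. By (2.2),
$$\|P_i\|\le\bar q+0.49(1+\|P_i\|)+0.36,$$
which bounds $P$.

Now let $A=s(I+G)$. Put $\Delta=K_1-K_2$ and $\mu=\|\Delta\|$. We have

$$
K_{1,2}=\tfrac12(A-X\pm\Delta),\qquad P_i=Q_i+K_i^\top K_i+X^\top(K_i-E_i).
$$

Here $X=O(1)$ and $\|E_i\|\le\sqrt{\epsilon\|M\|}$. Summing over $i$ gives $M=\frac12\Delta^\top\Delta+O(\sqrt{\|M\|})$, and hence $\|M\|=O(1+\mu^2)$. It suffices to bound $\mu$, and we may assume $\mu\ge1$. Then

$$
M=\tfrac12\Delta^\top\Delta+O(\mu),\qquad D=O(\mu),
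$$

$$
\Delta=DX+E_1-E_2=DM^{-1}A+O(\sqrt\epsilon\,\mu).
$$

Multiplying the last identity on the right by $(I+G)^{-1}M$ yields

$$
\tfrac12\Delta(I+G)^{-1}\Delta^\top\Delta=O(\mu^2+\sqrt\epsilon\,\mu^3).
$$

Evaluate the left side between the top left and right singular vectors of $\Delta$. Since $\|(I+G)^{-1}-I\|\le1/3$, the result is at least $\mu^3/3$. Thus $\mu=O(1)$ if $\epsilon_0$ is small.

In both cases $P=O(1)$, so $E_i=O(\sqrt\epsilon)$ and $K_i=P_iM^{-1}A+O(\sqrt\epsilon)$. Substituting this and (5.5) into (2.2) proves the second bound.

For existence, write $Q=(Q_1,Q_2)$ and $\Phi=\mathcal R-Q$. Let
$$t(P)=\frac{C_0+1}{\max\{C_0+1,\|\Phi(P)\|\}}.$$
The continuous map $P\mapsto Q+t(P)\Phi(P)$ preserves the compact convex set $\{0\preceq P_i-Q_i\preceq(C_0+1)I\}$. By Brouwer's theorem it has a fixed point $P$.

By Proposition 3.1, this point corresponds to an equilibrium of the game with plant $\sqrt{t(P)}\,A$. That game satisfies the hypotheses of the lemma, so $\|t(P)\Phi(P)\|\le\|P\|\le C_0$. This forces $t(P)=1$. ∎

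The lemma proves the existence claim of Theorem 4.1. For the two remaining steps, take the data of Lemma 5.2 and a small rational constant $c_0>0$. Put

$$
\eta=\frac{c_0}{pL^5},\qquad\theta=\eta L,\qquad\epsilon=\eta^8,\qquad F=I+\eta^2\Omega.
$$

For symmetric $Y$, the matrix $SY-YS$ is skew-symmetric. Hence

$$
\begin{aligned}
\operatorname{sym}\big(F^\top(I+\eta S)Y(I-\eta S)F\big)&=F^\top(Y-\eta^2SYS)F\\
&=Y+\eta^2\mathcal L(Y)+O(\theta^4\|Y\|).
\end{aligned}\tag{5.6}
$$

In each step we specify $(A,U,V)$, which determines $Q_{1,2}=(U-I\pm V)/2$. The reduction outputs rational matrices within $\eta^4$ of $(A,Q_1,Q_2)$, keeping each $Q_i$ symmetric.

Consider any $\epsilon$-equilibrium of the rounded game. By Lemma 5.3, its coordinates satisfy

$$
M\succeq I,\qquad (M,D)=O(1),\qquad(M,D)=(M^+,D^+)+O(\eta^4), \tag{5.7}
$$

where $(M^+,D^+)$ is computed with the unrounded data.

We will extract from $(M,D)$ a matrix $Z$ whose residual in (5.2) is $O(\theta^4/\eta^3)=O(c_0/L)$. For small $c_0$, Lemmas 5.1 and 5.2 then solve the Pure-Circuit instance. This will complete the proof, because $1/\epsilon=\operatorname{poly}(d)$ and $(M,D)$ is obtained from $K$ by solving the linear equations (2.2).

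**Step 4. Stable plants.** Let $d=3p$. For a large integer constant $w$, put

$$
\alpha=\frac{32}{\sqrt{w^2-1}},\qquad F_1=(I-\eta S)F,\qquad F_2=(3I-\eta S)F,\qquad B=\frac{64}{w^2\alpha}F_2.
$$

Define

$$
A=\begin{pmatrix}\alpha F_1&0&0\\5B&0&0\\0&0&0\end{pmatrix},\qquad
V=w\begin{pmatrix}0&0&I\\0&0&-I\\I&-I&0\end{pmatrix},
$$

and $U=\operatorname{diag}\big(U_1,\,5I,\,(3+2w^2)I\big)$, where

$$
\begin{aligned}
U_1={}&8\big[I-F_1^\top F_1+\operatorname{sym}(F_2^\top F_1)+\eta^3V_0\big]\\
&-\tfrac12\alpha^2F_1^\top F_1-\tfrac12(w^2+24)B^\top B.
\end{aligned}
$$

At $\eta=0$, letting $w\to\infty$ gives $A\to0$ and $U_1\to(24-18)I=6I$. Fix $w$, and then take $c_0$ small, so that $\|A\|\le a/2$ and $U_1\succeq5I$. A Schur complement shows that $U-3I\pm V\succ0$, with a margin depending only on $w$. Hence the rounded game belongs to family (i).

Only the first block column of $A$ is nonzero. By (3.2), (3.3) and (5.7), up to $O(\eta^4)$,

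$$
M=\operatorname{diag}\big(M_1,\,5I,\,(3+2w^2)I\big),\qquad D=V+\operatorname{diag}(D_1,0,0).
$$

Put $X_1=\alpha M_1^{-1}F_1$. To the same accuracy, the first block columns of $M^{-1}A$ and $DM^{-1}A$ are

$$
(X_1;\,B;\,0)\qquad\text{and}\qquad\big(D_1X_1;\,0;\,w(X_1-B)\big).
$$

Equation (3.3) gives $D_1=\operatorname{sym}(\alpha F_1^\top D_1X_1)+O(\eta^4)$. The first term has norm at most $\|D_1\|/4$, so $D_1=O(\eta^4)$. Equation (3.2) then gives

$$
\begin{aligned}
M_1={}&U_1+\tfrac12\big[\alpha^2F_1^\top F_1+24B^\top B-X_1^\top X_1\big]\\
&+\tfrac12w^2(X_1-B)^\top(X_1-B)+O(\eta^4).
\end{aligned}
$$

Write $M_1=8(I+Y)$, and substitute the definitions of $U_1$, $\alpha$ and $B$. We obtain

$$
\begin{aligned}
Y={}&\eta^3V_0+F_1^\top\big[(I+Y)^{-2}-I\big]F_1\\
&-\operatorname{sym}\big(F_2^\top[(I+Y)^{-1}-I]F_1\big)+O(\eta^4).
\end{aligned}\tag{5.8}
$$

Both $Y$ and $(I+Y)^{-1}$ are $O(1)$. Since $F_1=I+O(\theta)$ and $F_2=3I+O(\theta)$, equation (5.8) implies $Y^3(I+Y)^{-2}=O(\theta)$. Thus $y=\|Y\|$ is $O(\theta^{1/3})$.

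We may therefore expand (5.8) in powers of $Y$:

$$
\begin{aligned}
Y={}&\eta^3V_0+\operatorname{sym}\big((F_2-2F_1)^\top YF_1\big)+\operatorname{sym}\big((3F_1-F_2)^\top Y^2F_1\big)\\
&+\operatorname{sym}\big((F_2-4F_1)^\top Y^3F_1\big)+O(y^4+\eta^4).
\end{aligned}
$$

Here $F_2-2F_1=(I+\eta S)F$, while $3F_1-F_2=-2\eta SF$ and $F_2-4F_1=-I+O(\theta)$. Using (5.6), we find

$$
Y^3+2\eta\operatorname{sym}(SY^2)=\eta^3V_0+\eta^2\mathcal L(Y)+O\big((y+\theta)^4\big).
$$

Take norms, use $\|Y^3\|=y^3$, and absorb the term $O(y^4)$. This gives $y^3=O(\theta^3+\theta^2y+\theta y^2)$, and hence $y=O(\theta)$. So $Z=Y/\eta$ has residual $O(\theta^4/\eta^3)$ in (5.2), with $\beta=2$. This proves (i).

**Step 5. Nearly decoupled games.** Let $d=p$, and put

$$
m=a_0^2,\qquad c=1+2q_0=\frac{m+1/m}{2},\qquad\kappa=\frac1{2(m^2-1)}.
$$

Define

$$
A=a_0(I+\eta S)F,\qquad M_0=m(I+\eta S)(I-\eta S)^{-1},
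$$

$$
U=M_0-\tfrac12A^\top(I-M_0^{-2})A,\qquad V=\eta^3\kappa^{-1/2}V_0.
$$

Up to $O(\theta)$, these four matrices equal $a_0I$, $mI$, $cI$ and $0$. So the rounded game belongs to family (ii) when $c_0$ is small.

*Global localization.* Let $\psi(s)=s-c-\frac m2(1-s^{-2})$. By (5.7),

$$
D=m\operatorname{sym}(DM^{-1})+O(\theta),\qquad\psi(M)=\tfrac m2M^{-1}D^2M^{-1}+O(\theta). \tag{5.9}
$$

Taking the inner product of the first equation with $D$ gives $\operatorname{tr}[D^2(I-mM^{-1})]=O(p\theta)$. Taking the inner product of the second with $M(M-mI)$ then gives

$$
\operatorname{tr}\big[\psi(M)M(M-mI)\big]=O(p\theta).
$$

The function $\psi$ is convex, with $\psi(1)=1-c$ and $\psi(m)=0$. Its secant slopes through $m$ are therefore increasing, and

$$
\psi(s)(s-m)\ge\frac{c-1}{m-1}(s-m)^2\qquad(s\ge1).
$$

It follows that $\|M-mI\|=O(\sqrt{p\theta})$. By (5.9), also $\|D\|^2=O(\sqrt{p\theta})$. Since $p\theta\le c_0$, both $Y=M-M_0$ and $y=\|D\|$ can be made smaller than any prescribed constant.

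*Expansion.* By (3.2), (5.7) and the definition of $U$,

$$
Y=\tfrac12A^\top(M_0^{-2}-M^{-2})A+\tfrac12A^\top M^{-1}D^2M^{-1}A+O(\eta^4).
$$

Using $M_0^{-1}-M^{-1}=M_0^{-1}YM^{-1}$, we obtain

$$
(1-m^{-2})Y=\frac{D^2}{2m}+O\big((\theta+\|Y\|)(\|Y\|+y^2)+\eta^4\big).
$$

This first gives $Y=O(y^2+\eta^4)$, and then

$$
Y=m\kappa D^2+O(\theta y^2+y^4+\eta^4). \tag{5.10}
$$

Similarly, (3.3) becomes

$$
D=V+\operatorname{sym}(A^\top DM_0^{-1}A)-\operatorname{sym}(A^\top DM_0^{-1}YM^{-1}A)+O(\eta^4).
$$

Since $M_0^{-1}A=a_0^{-1}(I-\eta S)F$, identity (5.6) applies to the second term on the right. By (5.10), the subtracted term equals $\kappa D^3+O(\theta y^3+y^5+\eta^4)$. Therefore

$$
\kappa D^3=V+\eta^2\mathcal L(D)+O(\theta y^3+y^5+\theta^4).
$$

Taking norms and absorbing the first two error terms gives $y^3=O(\theta^3+\theta^2y)$, so $y=O(\theta)$. Hence $Z=\sqrt\kappa\,D/\eta$ has residual $O(\theta^4/\eta^3)$ in (5.2), with $\beta=0$. This proves (ii) and completes the proof of Theorem 4.1. ∎

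### 5.2 Proof of Theorem 4.2

We first construct a family of norms in which $\mathcal R$ contracts all the way up to the threshold. Position-dependent norms are a familiar tool for the one-player Riccati map (Bougerol, 1993), although a different weight is needed here. We then deduce uniqueness and control the errors of Algorithm 1.

Constants now depend only on $(q,a)$. The symbol $\Upsilon$ denotes a polynomial in $(d,\Gamma)$ that may change from line to line. Choose $q'\in(0,q)$ with $a<a_*(q')$, and put

$$
m=a_*(q')^2,\qquad c=1+2q'=\frac{m+1/m}{2},\qquad b=\frac{m-1/m}{2}.
$$

**Step 1. An adapted norm.** Let $\mathcal T_M(Y)=A^\top\operatorname{sym}(YM^{-1})A$, and let

$$
g(s)=\frac{s-c}{s-c+b}\qquad(s\ge c).
$$

For $\nu>0$, $M\succeq cI$ and symmetric $Y$, define

$$
G_M=g(M)+\nu I,\qquad\|Y\|_M=\big\|G_M^{-1/2}YG_M^{-1/2}\big\|.
$$

Since $0\le g\le1$, we have $\|Y\|/(1+\nu)\le\|Y\|_M\le\|Y\|/\nu$.

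**Lemma 5.4.** *There are $\nu>0$ and $\varrho<1$ such that*
$$\|\mathcal T_M(Y)\|_{M^+}\le\varrho\|Y\|_M$$
*for all $M\succeq cI$ and all symmetric $D$ and $Y$.*

*Proof.* For $s\ge c$, define

$$
n(s)=\frac{1-s^{-2}}2,\qquad h(s)=\frac12\Big(\frac1m+\frac m{s^2}\Big),\qquad k_t(s)=\frac1{b/n(s)+t}.
$$

For any vector $v$, the Cauchy-Schwarz and arithmetic-geometric mean inequalities give

$$
|v^\top YM^{-1}v|\le\|Y\|_M\,|G_M^{1/2}v|\,|G_M^{1/2}M^{-1}v|\le\|Y\|_M\,v^\top h(M)G_Mv.
$$

Consequently,

$$
\pm\mathcal T_M(Y)\preceq\|Y\|_M\,A^\top h(M)G_MA. \tag{5.11}
$$

The function $g(s)=1-b/(s-1/m)$ is operator monotone on $[c,\infty)$, because inversion reverses the order of positive definite matrices. By (3.2), $M^+\succeq cI+A^\top n(M)A$. Therefore

$$
\begin{aligned}
g(M^+)&\succeq\big(bI+A^\top n(M)A\big)^{-1}A^\top n(M)A\\
&=A^\top\big(b\,n(M)^{-1}+AA^\top\big)^{-1}A\ \succeq\ A^\top k_{a^2}(M)A.
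\end{aligned}\tag{5.12}
$$

By (5.11) and (5.12), it suffices to prove the scalar inequality $h(g+\nu)\le\varrho k_{a^2}$.

We first show that $hg\le k_m$. After clearing positive denominators, this says that

$$
f(s)=2s^2(s^2-1)(s-m^{-1})-(s-c)(s^2+m^2)\big((2-m^{-2})s^2-1\big)
$$

is nonnegative. Substituting $c=(m+1/m)/2$ and expanding verifies the factorization

$$
f(s)=(s-m)^2\Big[\frac{s(s^2-1)}{m^2}+\Big(m+\frac{m^{-1}-m^{-3}}2\Big)s^2-c\Big].
$$

The bracket is positive for $s\ge1$, since $m>c$.

Next, $n(s)\ge n(c)>0$ and $a^2<m$. Hence $k_m\le\varrho_0k_{a^2}$, where

$$
\varrho_0=\frac{b/n(c)+a^2}{b/n(c)+m}<1.
$$

Finally, $h\le c$, and $k_{a^2}$ is bounded away from zero. So $\nu h\le\frac12(1-\varrho_0)k_{a^2}$ for small $\nu$. We may take $\varrho=(1+\varrho_0)/2$. ∎

**Step 2. Uniqueness and linear convergence.** The map $\mathcal R$ preserves the condition $M\succeq cI$. By (3.3) and Lemma 5.4,
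$$\|D^+\|_{M^+}\le\varrho\|D\|_M+\delta/\nu.$$
So there is a constant $C_0\ge1$ such that every orbit in this region satisfies

$$
\|D_t\|\le C_0\big(\varrho^t\|D_0\|+\delta\big). \tag{5.13}
$$

For $\|D\|\le1$, the derivative of (3.2) and (3.3) in the direction $(Y,Y')$ is

$$
\big(\mathcal T_M(M^{-1}YM^{-1}),\ \mathcal T_M(Y')\big)+O\big(\|D\|\cdot\|(Y,Y')\|\big).
$$

The matrix $M^{-1}$ commutes with $G_M$ and has norm at most one, so $\|M^{-1}YM^{-1}\|_M\le\|Y\|_M$. Put $\varrho_1=(1+\varrho)/2$. There is thus an $r_0\in(0,1/2]$ such that, whenever $\|D\|\le r_0$, the derivative has norm at most $\varrho_1$ from $\|\cdot\|_M$ to $\|\cdot\|_{M^+}$.

Set $r=r_0/(2C_0)$ and $\delta=r/(4C_0)$, and consider the convex set

$$
\mathcal D=\{M\succeq cI,\ \|D\|\le r\}.
$$

By (5.13), orbits that start in $\mathcal D$ keep $\|D_t\|\le r_0$. Applying the chain rule and integrating along a segment gives

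$$
\|\mathcal R^t(P)-\mathcal R^t(P')\|\le C\varrho_1^t\|P-P'\|\qquad(P,P'\in\mathcal D). \tag{5.14}
$$

The orbit of $Q=(Q_1,Q_2)$ has $\|D_t\|\le r/2$ by (5.13), and $\mathcal R(Q)-Q=O(1)$. By (5.14), this orbit converges at rate $O(\varrho_1^t)$ to a fixed point $P^*$, which is positive definite.

Every positive semidefinite fixed point has $M\succeq U\succeq cI$. Letting $t\to\infty$ in (5.13) shows that it lies in $\mathcal D$, so (5.14) shows that it equals $P^*$. By Proposition 3.1, the game has exactly one equilibrium $K^*$.

**Step 3. The errors of the algorithm.** The critic is controlled by the following lemma.

**Lemma 5.5.** *Let $\zeta\in(0,1)$ and $T\ge\Upsilon\zeta^{-2}\log^4(1/\omega)$. With probability at least $1-\omega$, we have $\|\hat\Theta_i-\Theta_i\|\le\zeta\|P_i\|$ simultaneously for both players and all symmetric targets $P_i$.*

*Proof.* See §A.2. ∎

We work on this event, with $\zeta\le1/\Upsilon$ and $N\ge\Upsilon\log(1/\zeta)$. Take $C_1=4+a^2$, and consider a round whose targets satisfy

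$$
I\preceq M\preceq C_1\Gamma I,\qquad\|D\|\le1/2. \tag{5.15}
$$

Let $Y_i=K_i-P_iM^{-1}A$ and $Y_\pm=Y_1\pm Y_2$. With an exact critic, one actor update is

$$
Y_+\leftarrow(I-\gamma M)Y_+,\qquad Y_-\leftarrow(1-\gamma)Y_--\gamma DY_+.
$$

With the estimated critic, the error $e=\|Y_+\|+\|Y_-\|$ therefore obeys

$$
e_{\rm new}\le(1-\gamma/2)e+\gamma\Upsilon\zeta(1+e).
$$

After $N$ updates, $e\le\Upsilon\zeta$. The new targets are then within $\Upsilon\zeta$ of $\mathcal R(P)$.

Let $P^{(t)}$ denote the targets after round $t$. The initial targets $P^{(0)}=0$ satisfy (5.15), and $\mathcal R(0)=Q$. We claim that, for every $s\ge1$, both $\mathcal R(P^{(s-1)})$ and $P^{(s)}$ lie in $\mathcal D$ and satisfy (5.15).

Suppose the claim holds for $1\le s\le t$. By (5.14),

$$
\begin{aligned}
\|\mathcal R(P^{(t)})-\mathcal R^t(Q)\|&\le\sum_{s=1}^t\big\|\mathcal R^{t+1-s}(P^{(s)})-\mathcal R^{t+1-s}(\mathcal R(P^{(s-1)}))\big\|\\
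&\le\Upsilon\zeta,
\end{aligned}
$$

uniformly in $t$. Hence $\mathcal R(P^{(t)})$ and $P^{(t+1)}$ both have $\|D\|\le r/2+\Upsilon\zeta$. By (3.2), they also have

$$
(1+2q-\Upsilon\zeta)I\preceq M\preceq(1+2\Gamma+a^2+\Upsilon\zeta)I.
$$

Since $q>q'$, this proves the claim for small $\zeta$. It follows that the last round starts within $\Upsilon\zeta$ of $P^*$, and that the output satisfies $\|K-K^*\|\le\Upsilon\zeta$.

Thus $P_i^*$ solves (2.2) for the output $K$ up to a residual of norm $\Upsilon\zeta\le q/2$. This implies that $K$ is stable, with

$$
\sum_{t\ge0}(X_K^\top)^tX_K^t\preceq2P_i^*/q.
$$

Therefore $\|P_i^K-P_i^*\|\le\Upsilon\zeta$ and $\|E_i\|\le\Upsilon\zeta$. By (3.1), both gaps are at most $\Upsilon\zeta^2$. Taking $\zeta=\sqrt\epsilon/\Upsilon$ completes the proof of Theorem 4.2. ∎

## 6 Conclusion

The efficient learnability of LQR does not extend to stationary linear equilibria of general-sum LQ games, unless PPAD is tractable. This is so even for two fully actuated players and an arbitrarily stable plant. When the players' state costs nearly agree, hardness begins at $\|A\|=\sqrt q+\sqrt{1+q}$, and actor-critic succeeds throughout the range below it.

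The lower bound is a worst-case statement at inverse-polynomial accuracy, and it does not address policies with memory. It remains open to locate the threshold for general input matrices and for a fixed, larger disagreement between the costs.

## A Proofs of the Auxiliary Results

### A.1 Proof of Proposition 3.1

Inequality (3.1) is a form of the gradient domination lemma of Fazel et al. (2018) and Yang et al. (2019). We include the short argument.

Fix $i$ and write $P=P_i^K$. Let $K_i'=K_i+Y$, with closed loop $X'=X_K-Y$. By (2.2),

$$
Q_i+K_i'^\top K_i'+X'^\top PX'=P+2\operatorname{sym}(Y^\top E_i)+Y^\top(I+P)Y. \tag{A.1}
$$

Put $W=E_i^\top(I+P)^{-1}E_i$. The right side of (A.1) is at least $P-W$, with equality at $Y=-(I+P)^{-1}E_i$.

For that choice, $P-X'^\top PX'\succ0$, so $X'$ is stable. Its value matrix $P'$ satisfies
$$P-P'=\sum_{t\ge0}(X'^\top)^tWX'^t\succeq W.$$
Taking traces gives the lower bound.

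For any stable deviation, (A.1) gives

$$
P-P'\preceq\|E_i\|^2\sum_{t\ge0}(X'^\top)^tX'^t\preceq\frac{\|E_i\|^2}{\lambda_{\min}(Q_i)}P'.
$$

Only deviations with $\operatorname{tr}P'\le\operatorname{tr}P$ matter, so the upper bound follows.

A stable pair is therefore an equilibrium exactly when $K_i=P_i^KX_K$ for both players. In that case $A=MX_K$, and (2.2) reads $P^K=\mathcal R(P^K)$. Conversely, given a positive semidefinite fixed point, the gains $K_i=P_iM^{-1}A$ satisfy (2.2). They are stable because $Q_i\succ0$, and they have $E_i=0$.

Finally, (3.2) and (3.3) follow from the identities

$$
\sum_i(P_i+P_i^2)=\tfrac12(M^2-I+D^2),\qquad(P_1+P_1^2)-(P_2+P_2^2)=\operatorname{sym}(MD).\qquad∎
$$

### A.2 Proof of Lemma 5.5

Equation (2.2) and the bound $J_i(K^0)\le\Gamma$ give

$$
\|K_i^0\|^2\le\Gamma,\qquad\|X_{K^0}^t\|^2\le(\Gamma/q)(1-q/\Gamma)^t.
$$

For $t\ge1$, the vector $z_t$ is thus centered Gaussian with covariance $\Sigma_t$ satisfying $I/\Upsilon\preceq\Sigma_t\preceq\Upsilon I$. Moreover, $\|\mathbb E z_tz_s^\top\|\le\Upsilon(1-1/\Upsilon)^{|t-s|}$.

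Let $\phi_t$ list the constant $1$ and the quadratic monomials in $z_t$, and let $\hat G=T^{-1}\sum_{t=1}^T\phi_t\phi_t^\top$. For a scalar $\alpha$ and a symmetric matrix $\Theta$,

$$
\mathbb E(\alpha+z_t^\top\Theta z_t)^2=(\alpha+\operatorname{tr}\Theta\Sigma_t)^2+2\big\|\Sigma_t^{1/2}\Theta\Sigma_t^{1/2}\big\|_{\rm F}^2.
$$

Hence $\mathbb E\hat G\succeq I/\Upsilon$.

Put $\bar x_t=Ax_t+u_t^1+u_t^2$ and $\Xi_t=x_{t+1}x_{t+1}^\top-\bar x_t\bar x_t^\top-I$, so that $\mathbb E[\Xi_t\mid z_t]=0$. The regression response equals

$$
z_t^\top\Theta_iz_t+\operatorname{tr}P_i+\operatorname{tr}(P_i\Xi_t).
$$

When $\hat G$ is invertible, the error in the fitted coefficients is therefore

$$
\hat G^{-1}\,\frac1T\sum_{t=1}^T\phi_t\operatorname{tr}(P_i\Xi_t). \tag{A.2}
$$

Every entry of $\hat G-\mathbb E\hat G$ and of $T^{-1}\sum_t\phi_t\otimes\Xi_t$ is a centered polynomial of degree at most four in Gaussian variables. By Wick's formula, each term in the covariance of the summands at times $s$ and $t$ contains a cross-covariance between those times. The geometric decay above shows that each entry has variance at most $\Upsilon/T$.

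Gaussian hypercontractivity states that a polynomial $f$ of degree at most four satisfies $\|f\|_{L^k}\le(k-1)^2\|f\|_{L^2}$ for $k\ge2$ (Janson, 1997, Chapter 5). By Markov's inequality and a union bound, all the entries are at most $\Upsilon\log^2(1/\omega)/\sqrt T$ in absolute value, with probability at least $1-\omega$.

This event does not depend on $P_i$. For the stated $T$, it gives $\|\hat G^{-1}\|\le\Upsilon$, and (A.2) proves the lemma. ∎

## References

- Başar, T. and Olsder, G. J. (1999). *Dynamic Noncooperative Game Theory.* SIAM.
- Bougerol, P. (1993). Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.*
- Chen, X., Deng, X. and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *J. ACM.*
- Chu, D., Gao, X. and Zhang, Y. (2026). Learning under opponent unawareness in linear-quadratic stochastic games. arXiv:2608.08268.
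- Daskalakis, C., Goldberg, P. W. and Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM J. Comput.*
- Daskalakis, C., Golowich, N. and Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *COLT.*
- Deligkas, A., Fearnley, J., Hollender, A. and Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. *FOCS.*
- Engwerda, J. (2005). *LQ Dynamic Optimization and Differential Games.* Wiley.
- Fazel, M., Ge, R., Kakade, S. M. and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. *ICML.*
- Guckenheimer, J. and Holmes, P. (1983). *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields.* Springer.
- Hambly, B., Xu, R. and Yang, H. (2023). Policy gradient methods find the Nash equilibrium in N-player general-sum linear-quadratic games. *JMLR.*
- Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.
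- Jin, Y., Muthukumar, V. and Sidford, A. (2023). The complexity of infinite-horizon general-sum stochastic games. *ITCS.*
- Ju, C., Kotsalis, G. and Lan, G. (2022). A model-free first-order method for linear quadratic regulator with $\tilde O(1/\varepsilon)$ sampling complexity. arXiv:2212.00084.
- Lowe, R., Wu, Y., Tamar, A., Harb, J., Abbeel, P. and Mordatch, I. (2017). Multi-agent actor-critic for mixed cooperative-competitive environments. *NeurIPS.*
- Mazumdar, E., Ratliff, L. J., Jordan, M. I. and Sastry, S. S. (2020). Policy-gradient algorithms have no guarantees of convergence in linear quadratic games. *AAMAS.*
- Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. System Sci.*
- Plank, P. and Zhang, Y. (2026). Learning distributed equilibria in linear-quadratic stochastic differential games: An $\alpha$-potential approach. arXiv:2602.16555.
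- Salizzoni, G., Ouhamma, R. and Kamgarpour, M. (2024). Nash equilibria in scalar discrete-time linear quadratic games. arXiv preprint.
- Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS.*
- Starr, A. W. and Ho, Y. C. (1969). Nonzero-sum differential games. *J. Optim. Theory Appl.*
- Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC.*
- Yang, Z., Chen, Y., Hong, M. and Wang, Z. (2019). On the global convergence of actor-critic: A case for linear quadratic regulator with ergodic cost. arXiv:1907.06246.
- Zhang, K., Yang, Z. and Başar, T. (2019). Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games. *NeurIPS.*
- Zhou, M. and Lu, J. (2023). Single timescale actor-critic method to solve the linear quadratic regulator with convergence guarantees. *JMLR.*
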